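\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={15cm,24cm},centering]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\real}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\g}{\mathrm{g}}
\newcommand{\nn}[1]{\langle #1\rangle}

\title{Causal feedforward control of networks\\ of nonlinear hyperbolic systems:\\ a generic travel-time criterion near steady states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A controller can cancel a disturbance in a hyperbolic system only if its action arrives in time. We turn this rule into a necessary and sufficient condition for networks of 1-D quasilinear, strictly hyperbolic systems with nonzero speeds, with any number of controls, measured disturbances and outputs. To the network we attach an assignment problem whose costs are the travel times of the waves. We assume that it is feasible and satisfies two generic nondegeneracy conditions. Then, for classical solutions near a steady state and on finite horizons, exact causal rejection is possible if and only if some optimal assignment uses no disturbance. The controller is a copy of the plant that runs in a tilted time. Under Lyapunov conditions on the plant and on this copy, the nonlinear control system is stable for all time. The disturbances may then be large, provided that they vary slowly in a range where the assumptions hold. For subcritical Saint-Venant flow in horizontal channels with friction, the Lyapunov conditions hold on every tree whose active gates regulate their upstream side. For a cascade of such pools we compute the critical forecast horizon.
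\end{abstract}

\section{Introduction}

Feedforward control uses a measurement of a disturbance to cancel its effect before it reaches the output. Exact cancellation amounts to inverting the plant, and the inverse is of use only if it is causal and stable. For a hyperbolic system, causality is decided by a race between the waves of the disturbance and those of the control.

Bastin, Coron and Hayat \cite{BCH}, following \cite{BCAM,LFS}, studied a $2\times2$ system with the disturbance at one end and both the control and the output at the other, as well as cascades of such systems. Their controller is a copy of the plant in which the output condition replaces the controlled boundary condition. They prove exact rejection for the nonlinear system and stability for its linearization. Their guiding rule is that the disturbance delay should exceed the control delay. In their configuration, however, the control delay is zero. Once the output is moved away from the actuator, the copy is no longer a well-posed evolution problem. With several outputs it is not even enough to check the rule for each of them, because a control that protects one output launches a wave towards the others.

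In this paper we determine when an exact causal feedforward controller exists near a steady state of a general network of quasilinear hyperbolic systems. The systems may have any size and any source terms, the boundary conditions are nonlinear, and the network may have loops. We exclude overdetermined outputs and a nongeneric set of parameters.

The closest earlier criteria are linear. For finite-dimensional structured systems, Commault, Dion and Perez \cite{CDP} and van der Woude \cite{vdW} express generic disturbance rejection through shortest families of disjoint paths, a length being a number of integrators. Our criterion is a counterpart of theirs with travel times as lengths. For linear delay systems, conditions on the structure at infinity of the transfer matrix are given in \cite{MR}. For quasilinear hyperbolic systems, the theory of nodal profile control \cite{GHS,Li10,ZLL,LRW} produces prescribed traces by exchanging the roles of $t$ and $x$. There the profile is known in advance, whereas here it is the causal dependence on the data that is in question. Our time shifts are the dual variables of an assignment problem, like the offsets of Pryce \cite{Pry} for differential-algebraic equations.

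The problem is stated in Section 2. In Section 3 a linear example introduces the tilted time.

Section 4 contains the two main results. Theorem \ref{th1} is the criterion for causality. Its negative part requires no continuity of the control law. Theorem \ref{th2} gives nonlinear stability for slowly varying disturbances under Lyapunov conditions. In the configuration of \cite{BCH} it supplies the nonlinear analysis that was left open there.

Section 5 treats networks of horizontal channels in subcritical flow, where the criterion becomes a problem of fastest disjoint routes. We verify the Lyapunov conditions for trees whose active gates regulate their upstream side, and for some networks with loops. In Section 6 we compute the critical forecast horizon for a cascade of pools with levels prescribed at arbitrary points.

\section{Statement of the control problem}

The plant consists of finitely many systems, indexed by $e$:
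\begin{equation}\label{plant}
\p_tZ_e+A_e(Z_e,x)\p_xZ_e+B_e(Z_e,x)=0,\qquad x\in[0,L_e],\quad Z_e\in\real^{n_e}.
\end{equation}
The eigenvalues of $A_e$ are real, distinct and nonzero. The systems are coupled at their ends. The coupling involves scalar \emph{inputs}, which are the controls $U_u$ and the disturbances $D_d$, and $q\ge0$ scalar \emph{internal variables}, such as the water level at a junction.

A \emph{site} is an end of an interval, an internal variable or an input. We write $X_s(t)$ for the value at the site $s$, which at an end is the trace of $Z_e$, and $X=(X_s)$. With $N=q+\sum_en_e$, the boundary conditions and the outputs are
\begin{align}
F_i(X(t))&=0,&& i=1,\dots,N,\label{bc}\\
Y_j(t)&=F_{N+j}(X(t)),&& j=1,\dots,m.\label{out}
\end{align}
All the functions $A_e,B_e,F_i$ are $C^\infty$. The topology of the network is given by listing the sites that \emph{appear} in each $F_i$. The function $F_i$ does not depend on the other sites.

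We fix a steady state with $Y=0$ and measure all variables from it. After a linear change of unknowns depending on $x$, equation \eqref{plant} reads
\begin{equation}\label{side}
\p_xz_e+S_e(z_e,x)\p_tz_e+M_e(z_e,x)=0,
\end{equation}
where $M_e(0,x)=0$ and $S_e(0,x)=\operatorname{diag}(\sigma_{e,1}(x),\dots,\sigma_{e,n_e}(x))$. The $\sigma_{e,j}$ are the inverses of the characteristic speeds, in decreasing order. We set $\sigma_{e,0}=+\infty$ and $\sigma_{e,n_e+1}=-\infty$, and let $k_e^0$ be the number of positive speeds. The signed travel times are
\[
T_{e,j}=\int_0^{L_e}\sigma_{e,j}(x)\,dx .
\]

A \emph{type} is a pair $(k,I)$, where $0\le k_e\le n_e$ and $I$ is a set of inputs. Its \emph{dependent} variables are the traces $z_{e,j}(t,0)$ for $j\le k_e$ and $z_{e,j}(t,L_e)$ for $j>k_e$, the internal variables, and the inputs in $I$. The other components of $X$ are \emph{free}. We make the usual well-posedness assumption:
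\begin{itemize}
\item[(H0)] The Jacobian at $0$ of $(F_i)_{i\le N}$ with respect to the dependent variables of the type $(k^0,\emptyset)$ is invertible.
\end{itemize}

Disturbances are $C^\infty$ on $\real$ and vanish for $t\le0$. A \emph{trajectory} is a $C^1$ solution $(z,X)$ of \eqref{bc}, \eqref{side} that vanishes for $t$ sufficiently negative. It is \emph{ideal} if $Y\equiv0$.

The disturbance $D_d$ is known $\rho_d$ time units ahead. Thus $\rho_d=0$ is a plain measurement, $\rho_d>0$ is a forecast and $\rho_d<0$ is a transmission delay. For a control we put $\rho_u=0$. A map $D\mapsto U$ is \emph{causal} if, for every $t$,
\begin{equation}\label{causal}
D_d=\tilde D_d\text{ on }(-\infty,t+\rho_d]\text{ for all }d\quad\Longrightarrow\quad U=\tilde U\text{ on }(-\infty,t].
\end{equation}
We say that the feedforward problem is \emph{solvable} if for all $T,\eps>0$ there are $\delta>0$ and a causal map, defined for $\|D\|_{C^1}\le\delta$, such that $(U,D)$ always generates an ideal trajectory on $(-\infty,T]$ with $|z|,|X|\le\eps$.

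We shall use three classical facts \cite{LY,LJ,Wan}; for conditions that couple the two ends, see \cite{LRW}. Consider systems \eqref{side} whose entering traces are smooth functions, vanishing at $0$, of the leaving traces and of given inputs. For values in a small neighbourhood of $0$, the following hold.
\begin{itemize}
\item[(W1)] A $C^1$ solution up to a given time is determined by its initial state and by the inputs up to that time.
\item[(W2)] Smooth data that are compatible to all orders give a smooth solution. It can be continued as long as it stays in a compact part of the neighbourhood with bounded first derivatives.
\item[(W3)] On a fixed time interval, the solution starting from rest exists and is arbitrarily small in $C^1$ if the inputs are compatible and small enough in $C^1$.
\end{itemize}
The boundary functions may also involve values delayed by constants $h>0$. Indeed, $f(t-h)$ is the leaving trace of the additional equation $y_x+hy_t=0$ on $[0,1]$ with $y(t,0)=f(t)$.

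\section{An introductory linear example}

Let $\lambda_1,\lambda_2>0$ and $0<\ell<L$. Consider
\begin{gather*}
H_t+Q_x=0,\qquad Q_t+\lambda_1\lambda_2H_x+(\lambda_1-\lambda_2)Q_x=0,\\
Q(t,0)=D(t),\qquad Q(t,L)=U(t),\qquad Y(t)=H(t,\ell),
\end{gather*}
without forecast. The speeds are $\lambda_1$ and $-\lambda_2$. The disturbance reaches the output after the time $a=\ell/\lambda_1$, and the control after the time $b=(L-\ell)/\lambda_2$.

\subsection{The controller in the frequency domain}

The condition $Y=0$ says that the Riemann invariants $Q+\lambda_2H$ and $Q-\lambda_1H$ have a common value $r(t)$ at $x=\ell$. Then
\[
(\lambda_1+\lambda_2)Q(t,x)=\lambda_1r\Big(t-\frac{x-\ell}{\lambda_1}\Big)+\lambda_2r\Big(t+\frac{x-\ell}{\lambda_2}\Big).
\]
With $\sigma=1/\lambda_1+1/\lambda_2$, the transfer function from $D$ to $U$ must therefore be
\[
e^{-s(a-b)}\,\frac{\lambda_2+\lambda_1e^{-s\sigma(L-\ell)}}{\lambda_1+\lambda_2e^{-s\sigma\ell}} .
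\]
It is causal if and only if $a\ge b$, and it is stable if $\lambda_2<\lambda_1$.

\subsection{The controller in a tilted time}

A copy of the plant subject to $Y=0$ has, on $[\ell,L]$, two conditions at $x=\ell$ and none at $x=L$. It cannot be solved forward in $t$. Let us use instead the variable $\tau=t-\ph(x)$, which subtracts $\ph'$ from the inverse speeds. We choose a continuous $\ph$ with
\[
-1/\lambda_2<\ph'<1/\lambda_1\ \text{ on }(0,\ell),\qquad \ph'<-1/\lambda_2\ \text{ on }(\ell,L).
\]
Both speeds are now positive on $[\ell,L]$, and the copy is well posed in $\tau$. At the time $\tau$ it reads $D(\tau+\ph(0))$ and delivers $U(\tau+\ph(L))$. It can run in real time if $\ph(0)\le0\le\ph(L)$, which can be arranged exactly when $a>b$. This construction does not use linearity.

In the case of a tie, the linearization can be misleading. On $[0,1]$, consider
\begin{equation}\label{tie}
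y_t+(1+y)y_x=0,\quad y(t,0)=D(t),\qquad w_t+w_x=0,\quad w(t,0)=U(t),
\end{equation}
with $Y=y(t,1)+w(t,1)$. The linearized problem is solved by $U=-D$. The nonlinear one requires $U(t)=-y(t+1,1)$. If this value is $-c<0$, the backward characteristic gives $D\big(t+c/(1+c)\big)=c$. So $U(t)$ predicts a future value of $D$, and no causal law exists.

\section{The general nonlinear network}

\subsection{Causality criterion and control design}

An ideal trajectory satisfies the $N+m$ equations $F_i(X)=0$. We must decide what each of them is to determine.

An \emph{allocation} $\alpha$ sends every $i\le N+m$ to a site $\alpha(i)$ that appears in $F_i$, in such a way that
\begin{itemize}
\item the two ends of the interval $e$ together receive $n_e$ equations;
\item each internal variable receives exactly one equation;
\item each input receives at most one equation.
\end{itemize}
Exactly $m$ inputs then receive an equation. We say that $\alpha$ \emph{uses} them. The type $(k,I)$ of $\alpha$ consists of the numbers $k_e$ of equations sent to the ends $x=0$ and of the set $I$ of used inputs. Thus every site receives as many equations as it has dependent variables. The \emph{duration} of $\alpha$ is
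\begin{equation}\label{duration}
\Theta(\alpha)=\sum_e\Big(\sum_{j\le k_e^0}T_{e,j}-\sum_{j\le k_e}T_{e,j}\Big)+\sum_{w\in I}\rho_w .
\end{equation}
The bracket is the total travel time of the waves whose direction is reversed when $k_e^0$ is replaced by $k_e$. An allocation of minimal duration is called \emph{fastest}. We assume:
\begin{itemize}
\item[(H1)] Allocations exist, and all the fastest ones have the same $k$.
\item[(H2)] For each fastest allocation, the Jacobian at $0$ of $(F_i)_{i\le N+m}$ with respect to its dependent variables is invertible.
\end{itemize}
When allocations exist, these assumptions are generic. Equality of the durations for two different $k$ confines the travel times to a hyperplane. The determinant in (H2) is a nonzero polynomial in the permitted derivatives of the $F_i$, since $\alpha$ supplies one of its monomials. Example \eqref{tie} shows that the next theorem is false without (H1).

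\begin{theorem}\label{th1}
Assume (H0), (H1) and (H2). The feedforward problem is solvable if and only if some fastest allocation uses no disturbance. More precisely:
\begin{itemize}
\item[(i)] If such an allocation exists, the problem is solved by the copy \eqref{tilt}, \eqref{tiltbc} of the plant, with the unused controls kept at zero.
\item[(ii)] Otherwise there are $\eps,T_0>0$ and a nonempty set $J$ of disturbances with the following property. Let $D$ and $\tilde D$ differ only in their components in $J$. If a causal map gives for both of them ideal trajectories on $(-\infty,T]$ with $|z|,|X|\le\eps$, then $D=\tilde D$ on $(-\infty,T-T_0]$.
\end{itemize}
\end{theorem}

We first construct the tilted time.

\begin{lemma}\label{clock}
Assume (H1) and let $\alpha$ be a fastest allocation, of type $(k,I)$. There are numbers $\ph(s)$, one for each site, and smooth functions $\ph_e$ on $[0,L_e]$ taking these values at the ends, such that
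\begin{itemize}
\item[(c1)] $\ph(\alpha(i))\le\ph(s)$ whenever $s$ appears in $F_i$;
\item[(c2)] $\sigma_{e,k_e+1}<\ph_e'<\sigma_{e,k_e}$ on $[0,L_e]$;
\item[(c3)] $\ph(w)\ge\rho_w$ for the inputs $w\in I$, and $\ph(w)\le\rho_w$ for the inputs $w\notin I$.
\end{itemize}
We call $\ph$ a \emph{clock}.
\end{lemma}

\begin{proof}
Form a directed graph on the sites and one extra node $*$, with the following arcs.
\begin{itemize}
\item An \emph{equation arc} $s\to\alpha(i)$ of length $0$, for each $i$ and each $s\ne\alpha(i)$ appearing in $F_i$.
\item An \emph{interval arc} from the end $0$ to the end $L_e$, of length $T_{e,k_e}$, if $k_e\ge1$. An interval arc in the other direction, of length $-T_{e,k_e+1}$, if $k_e<n_e$.
\item An arc $w\to*$ of length $-\rho_w$ for $w\in I$, and an arc $*\to w$ of length $\rho_w$ for each other input.
\end{itemize}
Consider a simple directed cycle. If it consists of the two arcs of one interval, its length is $T_{e,k_e}-T_{e,k_e+1}>0$. Otherwise, for each of its equation arcs $s\to\alpha(i)$, move the equation $i$ to the site $s$. These equations are distinct, because the arcs have distinct heads.

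A site lying between two equation arcs keeps its number of equations. An interval arc transfers one unit from its tail to its head. An arc $w\to*$ makes $w$ unused, and an arc $*\to w$ makes it used. Hence we obtain an allocation. By \eqref{duration}, its duration is $\Theta(\alpha)$ plus the length of the cycle. This length is therefore nonnegative. If the cycle contains an interval arc, then $k$ has changed, and the length is positive by (H1).

We can thus shorten all interval arcs slightly without creating a cycle of negative length. Let $\ph(s)$ be the least length of a path ending at $s$, the empty path included, and subtract a constant so that $\ph(*)=0$. Along each arc, $\ph$ increases by at most the length of the arc. This gives (c1), (c3) and
\[
T_{e,k_e+1}<\ph(\text{end }L_e)-\ph(\text{end }0)<T_{e,k_e}.
\]
To obtain (c2), take for $\ph_e'$ the convex combination of $\sigma_{e,k_e}$ and $\sigma_{e,k_e+1}$ that has the right integral. If $k_e=0$, add a positive constant to $\sigma_{e,1}$ instead. If $k_e=n_e$, subtract one from $\sigma_{e,n_e}$.
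\end{proof}

By (H2), the $N+m$ equations are equivalent near $0$ to $X^{\rm dep}=G(X^{\rm free})$, with $G$ smooth. Let $G_s$ denote the components of $G$ at the site $s$.

\begin{lemma}\label{triang}
Near $0$, the function $G_s$ depends only on the free variables at the sites $s'$ with $\ph(s')\ge\ph(s)$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of these sites. By (c1), the equations allocated to $\mathcal S$ involve only sites of $\mathcal S$. They are as many as the dependent variables at $\mathcal S$. The Jacobian in (H2) is therefore block triangular, and its square block for $\mathcal S$ is invertible. By the implicit function theorem, these equations alone determine the dependent variables at $\mathcal S$ from the free variables at $\mathcal S$.
\end{proof}

We call $\tau=t-\ph$ the \emph{clock time}, and set
\[
\hat z_e(\tau,x)=z_e(\tau+\ph_e(x),x),\qquad \hat X_s(\tau)=X_s(\tau+\ph(s)).
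\]
For small values, the equations of an ideal trajectory become
\begin{gather}
\p_x\hat z_e+\big(S_e(\hat z_e,x)-\ph_e'(x)\,\mathrm{Id}\big)\p_\tau\hat z_e+M_e(\hat z_e,x)=0,\label{tilt}\\
\hat X_s^{\rm dep}(\tau)=G_s\Big(\big(\hat X^{\rm free}_{s'}(\tau-\ph(s')+\ph(s))\big)_{\ph(s')\ge\ph(s)}\Big).\label{tiltbc}
\end{gather}
By (c2), the first $k_e$ speeds of \eqref{tilt} are positive and the others are negative. The dependent traces are thus exactly the entering ones. By Lemma \ref{triang}, no future value occurs in \eqref{tiltbc}. Hence (W1)--(W3) apply to this \emph{tilted system}. It is driven by the unused inputs, and it computes the used ones.

\begin{proof}[Proof of Theorem \ref{th1}]
In both parts, $R$ is a bound for $|\ph|$ on all sites and intervals.

(i) Take a clock for the given allocation and set the unused controls to zero. All unused inputs vanish for $\tau\le-R$. For $\|D\|_{C^1}$ small, (W3) gives a small solution of the tilted system that starts from rest at $\tau=-R$ and exists up to $\tau=T+R$. In real time it is an ideal trajectory on $(-\infty,T]$. By (H0) and (W1), it is the trajectory generated by its own inputs $(U,D)$.

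The value $U_u(t)$ of a used control is computed at the clock time $t-\ph(u)\le t$. By (W1), it depends on $D_d$ only up to the real time $t+\ph(d)\le t+\rho_d$. This is \eqref{causal}.

(ii) Among the fastest allocations, let $\alpha$ use the fewest disturbances, and let $J\ne\emptyset$ be the set of those it uses. Increase every $\rho_d$ by a small $\eta>0$. The new fastest allocations are the old ones that use the fewest disturbances. So $\alpha$ remains fastest and (H1) remains true. Lemma \ref{clock} then gives a clock for $\alpha$ with
\[
\ph(d)\ge\rho_d+\eta\ \text{ for }d\in J,\qquad \ph(u)\le0\ \text{ for the unused controls}.
\]
For $\eps$ small, both trajectories solve the corresponding tilted system for $\tau\le T-R$. They agree for $\tau$ sufficiently negative.

Suppose that they agree up to the clock time $\tau$, and let $\tau'=\min(\tau+\eta,T-R)$. For $d\in J$ we then have $D_d=\tilde D_d$ up to the real time $\tau+\ph(d)\ge\tau'+\rho_d$. The other components agree at all times. By causality, $U=\tilde U$ up to the real time $\tau'$. Hence all unused inputs agree up to the clock time $\tau'$, and by (W1) so do the trajectories.

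After finitely many steps they agree up to the clock time $T-R$, which proves (ii) with $T_0=2R$. Taking $\tilde D=0$ and $T>T_0$ shows that the problem is not solvable.
\end{proof}

If all $\rho_d\ge0$, part (ii) also covers feedback from any measurement of the state, since a well-posed causal closed loop defines a causal map $D\mapsto U$.

\subsection{Stability of the nonlinear control system}

Let $M_e^0(x)=\p_zM_e(0,x)$. We say that the \emph{controller} of type $(k,I)$ is \emph{dissipative} if there are diagonal $C^1$ matrices $P_e(x)$, with the first $k_e$ entries positive and the others negative, such that:
\begin{itemize}
\item[(a)] for every nonzero solution $X$ of the $N+m$ linearized equations whose inputs outside $I$ vanish,
\[
\mathcal B(X):=\sum_e\Big(z_e(0)^TP_e(0)z_e(0)-z_e(L_e)^TP_e(L_e)z_e(L_e)\Big)<0;
\]
\item[(b)] the matrix $P_eM_e^0+(M_e^0)^TP_e-P_e'$ is positive definite on $[0,L_e]$.
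\end{itemize}
Dissipativity of the \emph{plant} is defined in the same way, with the type $(k^0,\emptyset)$, the $N$ equations \eqref{bc} and its own weights. The clock does not enter these conditions. In the configuration of \cite{BCH}, they follow from the conditions (a1), (a2), (a3), (b) of that paper.

To allow large disturbances, let $K$ be a compact set of values of $D$ that contains $0$. Suppose that for each $\theta\in K$ the plant has a steady state $\Sigma_\theta$ with $D=\theta$ and $Y=0$. Suppose also that $\Sigma_\theta$, including its site values, is Lipschitz in $\theta$ for the uniform norm, and that $\Sigma_0$ is the reference steady state. The choice $K=\{0\}$ is always possible. We consider disturbances with
\begin{equation}\label{slow}
\operatorname{dist}(D(t),K)+|D'(t)|+|D''(t)|\le\delta\qquad\text{for all }t,
\end{equation}
and denote by $\theta(t)$ a point of $K$ nearest to $D(t)$.

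\begin{theorem}\label{th2}
Let $\alpha$ be an allocation that uses no disturbance, and whose unused controls vanish in every $\Sigma_\theta$. Assume that at every $\Sigma_\theta$ the conditions (H0)--(H2) hold, $\alpha$ is fastest, and both the plant and the controller are dissipative. Then there are $\delta_0,C,\gamma>0$ and a causal map $D\mapsto U$ such that the following holds whenever $D$ satisfies \eqref{slow} with $\delta\le\delta_0$.
\begin{itemize}
\item[(i)] The inputs $(U,D)$ generate a smooth ideal trajectory $\bar Z$ for all $t\in\real$. At time $t$, its state (in $C^1$) and its controls are within $C\delta$ of $\Sigma_{\theta(t)}$.
\item[(ii)] Let the plant start at $t=0$ from any smooth state that is within $\delta$ of $\Sigma_0$ in $H^2$ and is compatible to all orders with these inputs. Its solution $Z$ exists for all $t\ge0$, stays within $C\delta$ of $\Sigma_{\theta(t)}$ in $C^1$, and satisfies
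\[
\|Z(t)-\bar Z(t)\|_{L^2}\le Ce^{-\gamma t}\|Z(0)-\bar Z(0)\|_{L^2},\qquad |Y(t)|\le C\delta e^{-\gamma t/2}.
\]
\end{itemize}
\end{theorem}

The proof rests on an energy estimate near one steady state. The use of two time derivatives follows \cite{CBA} and \cite[Chapter 6]{BC}. The additional difficulty here is that, at a given clock time, different ends have reached different real times, whereas (a) concerns all ends at once.

We write $\nn f^2=|f|^2+|f_t|^2+|f_{tt}|^2$ and
\[
E(\tau)=\sum_e\int_0^{L_e}\nn{z_e}^2(\tau+\ph_e(x),x)\,dx .
\]

\begin{lemma}\label{energy}
Let the controller be dissipative and $|\ph|\le R$. There are $\eps_0,\gamma,C>0$ with the following property. Let $\tau\ge t_0+R+1$. Consider a smooth solution of the tilted system on the region $t_0\le t\le\tau+\ph$. Assume that $z$, the unused inputs and their first derivatives are bounded there by $\eps_0$. Then
\begin{multline}\label{est}
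E(\tau)+\sum_e\int_0^{L_e}\!\!\int_{t_0+1}^{\tau+\ph_e(x)}e^{2\gamma(t-\tau)}\nn{z_e}^2dt\,dx+\sum_s\int_{t_0+1}^{\tau+\ph(s)}e^{2\gamma(t-\tau)}\nn{X_s}^2dt\\
\le Ce^{-2\gamma(\tau-t_0)}E_0+C\sum_{\text{inputs }w\notin I}\int_{t_0}^{\tau+\ph(w)}e^{2\gamma(t-\tau)}\nn{X_w}^2dt,
\end{multline}
where $E_0=\sum_e\int_{t_0}^{t_0+1}\int_0^{L_e}\nn{z_e}^2dx\,dt$. Moreover $|z|+|z_t|+|z_x|\le CE(\tau)^{1/2}$ at the clock time $\tau$.

For a dissipative plant the same holds with $\ph=0$, $I=\emptyset$ and any $\tau\ge t_0$, with $E_0=E(t_0)$ and with $t_0$ in place of $t_0+1$. The difference $y$ of two such plant solutions with the same inputs satisfies
\begin{equation}\label{diff}
\|y(t)\|_{L^2}\le Ce^{-\gamma(t-t_0)}\|y(t_0)\|_{L^2}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Interior terms.} We drop the index $e$. Choose a smooth matrix $\Gamma(z,x)$ with $\Gamma(0,x)=\mathrm{Id}$ and $\Gamma S\Gamma^{-1}$ diagonal, and put $\mathcal P=\Gamma^TP\Gamma$. Then $\mathcal PS$ is symmetric. By (c2) and the signs of $P$, the matrix $\mathcal P(S-\ph'\,\mathrm{Id})$ is positive definite for small $z$. If $y_x+S(z,x)y_t+M^0y=f$ and $\eps_0$ is small, condition (b) gives
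\begin{equation}\label{local}
\p_x(y^T\mathcal Py)+\p_t(y^T\mathcal PSy)\le-c|y|^2+C|y||f|
\end{equation}
for some $c>0$. Differentiating \eqref{side} shows that $y=z$, $z_t$ and $z_{tt}$ solve such equations with $|f|\le C\eps_0\nn z$. Adding the three inequalities, we get
\begin{equation}\label{sum}
\p_x\mathcal F+\p_t\mathcal E\le-\frac c2\nn z^2,
\end{equation}
where $\mathcal F$ and $\mathcal E$ are the sums of the terms $y^T\mathcal Py$ and $y^T\mathcal PSy$.

\emph{Boundary terms.} By (a), after decreasing $c$, every solution $\tilde X$ of the linearized equations satisfies
\begin{equation}\label{finsler}
\mathcal B(\tilde X)\le-c|\tilde X|^2+C\sum_{w\notin I}|\tilde X_w|^2 .
\end{equation}
Fix a real time $t$. The sites that have reached this time form the set $\mathcal S=\{s:\ph(s)\ge t-\tau\}$. Fix $j\le2$. Let $\tilde X$ be the solution of the linearized equations whose free variables are those of $\p_t^jX(t)$ on $\mathcal S$ and zero elsewhere. By Lemma \ref{triang} and the chain rule, $\tilde X$ differs from $\p_t^jX(t)$ on $\mathcal S$ by at most $C\eps_0\sum_{s\in\mathcal S}\nn{X_s}$.

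At an end outside $\mathcal S$, only the dependent components of $\tilde X$ can be nonzero. By the signs of $P$, such an end contributes a nonnegative term to $\mathcal B(\tilde X)$. We may therefore omit these ends on the left of \eqref{finsler}. Summing over $j$, we find
\begin{equation}\label{bdry}
\sum_{\text{ends in }\mathcal S}\pm\mathcal F\le-\frac c2\sum_{s\in\mathcal S}\nn{X_s}^2+C\sum_{\text{inputs }w\in\mathcal S\setminus I}\nn{X_w}^2,
\end{equation}
with the sign $+$ at $x=0$ and $-$ at $x=L_e$.

\emph{Integration.} Let $\chi(t)$ increase smoothly from $0$ at $t_0$ to $1$ at $t_0+1$, and equal $1$ afterwards. Multiply \eqref{sum} by $\chi(t)e^{2\gamma(t-\tau)}$ and integrate over the region. The upper curve contributes the weighted integral of $\mathcal E-\ph'\mathcal F$, which is at least a positive multiple of $E(\tau)$. The ends are estimated by \eqref{bdry}, since the weight depends on $t$ only. The derivative of the exponential is absorbed by the right side of \eqref{sum} if $\gamma$ is small. The derivative of $\chi$ gives the term in $E_0$. This proves \eqref{est}.

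By \eqref{side}, the derivatives of $z$ and $z_t$ along the upper curve are bounded by $C\nn z$. The Sobolev inequality on this curve, and \eqref{side} again, give the pointwise bound.

For the plant, take $\chi=1$; the line $t=t_0$ then contributes at most $Ce^{-2\gamma(\tau-t_0)}E(t_0)$. Finally, a difference $y$ satisfies \eqref{local} with $|f|\le C\eps_0|y|$. It satisfies the linearized boundary conditions with zero inputs, up to a relative error $C\eps_0$. The same integration, without time derivatives, gives \eqref{diff}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We freeze $\theta$ on long time intervals, as is usual for slowly varying inputs \cite{KK}. The inequalities (c2), (a), (b) are strict, and (c1), (c3) do not involve $\theta$. Hence the clock, the weights and the constants found at one steady state serve at all nearby ones. By compactness, $R,\eps_0,\gamma,C$ can be taken independent of $\theta$, with $R\ge1$ and $R\ge|\rho_d|$. The changes of unknowns leading to \eqref{side} alter the norms by bounded factors.

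\emph{Existence of $\bar Z$.} Let $T_1\ge2R+1$ and $\Lambda$ be constants to be chosen, and put $t_n=nT_1-2R-1$ and $\theta_n=\theta(t_n)$. Suppose that a smooth ideal trajectory is defined for $t\le t_n+2R+1$, and that its deviation $z$ from $\Sigma_{\theta_n}$ satisfies
\begin{equation}\label{ind}
\|z\|_{C^1}+\|\nn z\|_{L^2}+\|X\|_{C^1}\le\Lambda\delta\quad\text{ on the strip }t_n\le t\le t_n+2R+1 .
\end{equation}
For $n=0$ we take the zero trajectory.

Use the clock of $\Sigma_{\theta_n}$. Keep the trajectory up to the clock time $t_n+R+1$, and continue it by the tilted system, with the unused controls at zero. Up to the clock time $t_{n+1}+3R+1$ we have $\nn{D-\theta_n}\le CT_1\delta$. As long as Lemma \ref{energy} applies, with initial time $t_n$, the left side of \eqref{est} is thus at most
\[
C\big(e^{-2\gamma(\tau-t_n)}\Lambda^2+T_1^2\big)\delta^2 .
\]
For small $\delta$, the pointwise bound keeps the solution below $\eps_0/2$ in $C^1$. By (W2) it reaches the clock time $t_{n+1}+3R+1$, and so covers the next strip.

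That strip lies after the clock time $t_{n+1}-R$, and $|\theta_{n+1}-\theta_n|\le CT_1\delta$. Hence the left side of \eqref{ind} for $n+1$ is at most $C_1(e^{-\gamma T_1}\Lambda+T_1)\delta$, with $C_1$ independent of $T_1$ and $\Lambda$. Choose $T_1$ with $C_1e^{-\gamma T_1}\le1/2$, then $\Lambda=2C_1T_1$, and then $\delta_0$. The induction closes.

Step $n$ changes nothing for $t\le t_n+1$, so we obtain a global ideal trajectory. It satisfies the bounds in (i). By \eqref{est}, its controls are also within $C\delta$ of those of $\Sigma_{\theta(t)}$ in $H^2(t,t+1)$, for every $t$.

\emph{Causality.} Let $D$ and $\tilde D$ agree as in \eqref{causal}. Suppose that their trajectories agree up to a real time $t'\le t$, as they do for $t'$ sufficiently negative. On $[t'-2R,t'+2R+1]$ both are within $C\delta_0$ of the same steady state $\Sigma_{\theta(t')}$. So both solve its tilted system, with the same data at the clock time $t'-R$. By (c3), their unused inputs agree up to the clock time $t$. By (W1), the trajectories agree up to the clock time $\min(t'+R+1,t)$.

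If this minimum is $t$, then $U=\tilde U$ up to the real time $t$ by (c3). Otherwise the trajectories agree up to the real time $t'+1$, and we repeat the argument.

\emph{Proof of (ii).} Apply the plant version of \eqref{est} on $[nT_1,(n+1)T_1]$, around $\Sigma_{\theta(nT_1)}$, with the bounds on the inputs just obtained. Let $r_n^2$ be the energy $E(nT_1)$ around this steady state. Then $r_0\le C\delta$. If $T_1$ was chosen large enough, $r_{n+1}\le r_n/2+C\delta$. As before, the solution exists for all time and stays within $C\delta$ of $\Sigma_{\theta(t)}$ in $C^1$.

On each of these intervals \eqref{diff} applies to $y=Z-\bar Z$, and for large $T_1$ it halves the $L^2$ norm. This gives the exponential decay, with a smaller $\gamma$. Finally, the two solutions have the same inputs and $\bar Z$ is ideal. Hence $|Y|^2\le C\|y\|_{L^\infty}^2\le C\|y\|_{L^2}\|y\|_{H^1}\le C\delta^2e^{-\gamma t}$.
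\end{proof}

\section{Application to networks of open channels}

We consider a network of vertices, reaches and gates. A reach joins two distinct vertices. It is horizontal and rectangular, with width $W_e$ and friction coefficient $c_e>0$. Its depth $H$ and velocity $V$ obey the Saint-Venant equations
\begin{equation}\label{sv}
H_t+(HV)_x=0,\qquad V_t+\Big(\frac{V^2}2+\g H\Big)_x+c_e\frac{V^2}H=0,
\end{equation}
and its discharge is $Q_e=W_eHV$. A gate $u$ is a free overshot gate with position $U_u$. It takes water from its \emph{upstream vertex} and pours it into another vertex or out of the network. Every vertex touches at least one reach and at most one gate.

The internal variables are the depths $\xi_v$ at the vertices and the gate discharges $Q_u$. The boundary conditions are
\begin{align}
&H_e=\xi_v&&\text{for each end of a reach at }v,\label{level}\\
&Q_u=\kappa_u(\xi_v-U_u)^{3/2}&&\text{for the gate }u\text{ with upstream vertex }v,\label{gate}\\
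&\textstyle\sum\pm Q_e=D_v+Q_{\rm in}-Q_{\rm out}&&\text{at each vertex }v.\label{bal}
\end{align}
Here $\kappa_u>0$, and the sign is $+$ for the reaches that start at $v$. The terms $Q_{\rm in}$ and $Q_{\rm out}$ are the discharges of a gate entering or leaving $v$, if there is one. The disturbances are the inflows $D_v$, which are present at some vertices. The outputs are $\xi_v-\xi_v^*$ at $m$ vertices called \emph{gauges}.

We fix a steady state, marked by stars, with
\begin{equation}\label{steady}
0<V^*<\sqrt{\g H^*},\qquad D_v^*\ge0,\qquad 0\le U_u^*<\xi_v^*.
\end{equation}
Deviations from it are written $\delta H$, $\delta V$, and so on. The characteristic variables are $z_{1,2}=\delta V\pm\sqrt{\g/H^*}\,\delta H$.

Form a directed graph whose nodes are the vertices and the gates. Each reach gives a downstream arc and an upstream arc, of lengths
\[
\int_0^{L_e}\frac{dx}{\sqrt{\g H^*}+V^*}\qquad\text{and}\qquad\int_0^{L_e}\frac{dx}{\sqrt{\g H^*}-V^*}.
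\]
Arcs of length zero lead from each gate to the vertices it touches, and to the gate from its upstream vertex. A \emph{route} is a simple directed path to a gauge, starting at a gate or at a vertex with a disturbance. A \emph{linking} is a family of $m$ routes with no node in common. Its duration is its total length plus the $\rho_d$ of the disturbances at which its routes start. A \emph{loop} is a cycle of the undirected network whose edges are the reaches and the gates joining two vertices.

\begin{theorem}\label{th3}
Assume \eqref{steady}. Assume that linkings exist and that all the fastest ones travel along the same reaches in the same directions. Then (H0)--(H2) hold, and:
\begin{itemize}
\item[(i)] The feedforward problem is solvable if and only if all routes of some fastest linking start at gates.
\item[(ii)] Suppose that each route of such a linking goes first to the upstream vertex of its gate. Suppose that no gate and no reach of a route lies on a loop, and that $V^{*2}\le0.96\,\g H^*$ on the reaches that lie on loops. Then the plant and the controller are dissipative, so that Theorem \ref{th2} applies with $K=\{0\}$.
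\end{itemize}
\end{theorem}

On a tree the assumptions about loops are empty, and there is no restriction on lengths, widths or friction.

\begin{proof}
\emph{Allocations and linkings.} Given an allocation, mark the following arcs:
\begin{itemize}
\item along a reach, the arc towards an end that receives two equations;
\item the arc $u\to v$, if the balance \eqref{bal} at $v$ is sent to $Q_u$;
\item the arc $v\to u$, if the gate law \eqref{gate} is sent to $\xi_v$.
\end{itemize}
At a vertex, $\xi_v$ receives exactly one equation. If this is the equation \eqref{level} of the end that receives the balance, then every end at $v$ has one equation and no marked arc touches $v$. Otherwise the balance defines exactly one way into $v$, by an arc or from $D_v$. The equation sent to $\xi_v$ then defines exactly one way out, by an arc or to the output. At a gate, either $Q_u$ receives the gate law and no marked arc touches $u$, or there is one arc out and one way in, by an arc or from $U_u$.

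The marked arcs thus form a linking together with disjoint cycles, and $\Theta$ is their total duration. Conversely, every linking comes from an allocation of the same duration: at each vertex off the routes, choose any end to receive the balance. So a fastest allocation gives a fastest linking. Its only possible cycles are $v\to u\to v$, and these do not affect the type. This proves (H1).

\emph{Invertibility.} Take the type of any linking, and a solution of the linearized equations whose free variables vanish. An end with no equation has zero trace. At an end with one equation, the deviation of the discharge into the reach is $W_e(\sqrt{\g H^*}\pm V^*)\,\delta\xi_v$, a positive multiple of $\delta\xi_v$.

It follows that $\delta\xi_v=0$ wherever a route stops or leaves by a reach. If a gate $u$ lies on a route, the next vertex is of this kind, and its balance gives $\delta Q_u=0$. If the route enters $u$ from $v$, the gate law then gives $\delta\xi_v=0$. So $\delta\xi=0$ at all route vertices.

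For a gate off the routes, $\delta Q_u$ is a positive multiple of $\delta\xi_v$ at its upstream vertex. If $v$ is also off the routes, its balance forces $\delta\xi_v=0$. Hence $\delta Q_u=0$ for every gate, and the balances off the routes give $\delta\xi=0$ everywhere. The balances on the routes and the gate laws now make the remaining unknowns vanish. This proves (H2). The same argument without routes or outputs proves (H0). Part (i) follows from Theorem \ref{th1}.

\emph{Weights on a reach off the routes.} Put
\[
\eta=\frac{\delta H}{H^*},\qquad\nu=\frac{\delta V}{V^*},\qquad f=\frac{V^{*2}}{\g H^*},\qquad\mu=\frac{c_ef}{(1-f)H^*}>0 .
\]
Steady solutions of \eqref{sv} have $HV$ constant and $H_x=-c_eV^2/(\g H-V^2)$. Linearizing these relations gives
\[
\eta_x=-\nu_x=\frac\mu{1-f}\big((2-f)\eta-2\nu\big).
\]
Define $P_e$ by $z^TP_ez=\omega(x)Q_e^*\eta\nu$, with $\omega>0$. This is a positive multiple of $z_1^2-z_2^2$, as required for $k_e=1$. Condition (b) says that this form has a negative derivative along all nonzero solutions of the linearized steady equations. Writing $\omega'=-\beta\mu\omega$, we compute
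\[
(\omega\eta\nu)_x=-\frac{\omega\mu}{1-f}\Big((2-f)\eta^2-\big(4-f-\beta(1-f)\big)\eta\nu+2\nu^2\Big).
\]
On a reach that lies on no loop, we take $\beta=(4-f)/(1-f)$, which removes the cross term. On the other reaches we take $\beta=4$, that is, $\omega$ proportional to $H^{*4}$. The bracket is then positive definite when $9f^2<8(2-f)$, which holds for $f\le0.96$.

We choose the constant factors so that $\omega$ has a single value $\omega_v$ at each vertex. On a connected group of reaches lying on loops one factor suffices, because $H^*$ is continuous. Contracting these groups leaves a forest, along which the factors are adjusted successively.

\emph{Weights on a reach of a route.} If the route arrives at $x=0$, then $k_e=2$ and we take $P_e=e^{-\Lambda x}\mathrm{Id}$. If it arrives at $x=L_e$, then $k_e=0$ and we take $P_e=-e^{\Lambda x}\mathrm{Id}$. Condition (b) holds for large $\Lambda$. The arrival end contributes a positive term to $\mathcal B$, and the other end a negative definite one.

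\emph{Condition (a).} No route passes through a second gate, since it would be faster to start there. We divide the reaches into \emph{pieces}. Each reach of a route is a piece. Two other reaches belong to the same piece if they are connected by reaches through vertices off the routes. For distinct pieces, write $\Pi'\prec\Pi$ in any of three cases:
\begin{enumerate}
\item $\Pi'$ is the reach by which a route leaves a vertex of $\Pi$;
\item $\Pi$ is the reach by which a route arrives at a vertex of $\Pi'$;
\item a gate pours from a vertex of $\Pi'$ into a vertex of $\Pi$.
\end{enumerate}
This relation has no cycle. Case 3 cannot occur in a cycle, because a gate lies on no loop and is crossed in one direction only. A simple cycle would therefore contain a reach $e$ of a route, preceded by a piece at its arrival vertex and followed by a piece at its other vertex. The rest of the cycle would join these vertices without $e$, and $e$ would lie on a loop.

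Take a solution of the linearized equations with the unused inputs at zero. Let $z_\Pi$ collect the traces of the piece $\Pi$, and let $\mathcal B_\Pi$ be its part of $\mathcal B$. We claim that, after a small change of the weights,
\begin{equation}\label{piece}
\mathcal B_\Pi\le-c|z_\Pi|^2+C\sum_{\Pi'\prec\Pi}|z_{\Pi'}|^2 .
\end{equation}
At a route vertex, $\delta\xi_v$ is zero or is read on the reach by which the route leaves. The deviation $\delta Q_{\rm in}$ is read, through \eqref{bal}, on the pieces upstream of the gate. For a reach of a route, these facts and \eqref{gate}, \eqref{bal} express the trace at the arrival end through the preceding pieces. This gives \eqref{piece}.

For another piece, use $Q_e^*\nu=\delta Q_e-Q_e^*\eta$. A vertex off the routes contributes
\[
\omega_v\eta\,\Big(\delta Q_{\rm in}-\delta Q_{\rm out}-\eta\,(D_v^*+Q_{\rm in}^*-Q_{\rm out}^*)\Big)\le\omega_v\eta\,\delta Q_{\rm in}.
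\]
Indeed, a gate leaving such a vertex is unused, so that
\[
\eta\,\delta Q_{\rm out}=\frac{3\xi_v^*}{2(\xi_v^*-U_u^*)}\,Q_{\rm out}^*\eta^2\ge Q_{\rm out}^*\eta^2 .
\]
An end at a route vertex contributes at most $C|\delta\xi_v||z_\Pi|$. Hence $\mathcal B_\Pi\le C|z_\Pi|\sum_{\Pi'\prec\Pi}|z_{\Pi'}|$. Now replace $P_e$ by $P_e-\eps(1-2x/L_e)\mathrm{Id}$ on these reaches. For small $\eps$ the signs and (b) persist, and $\mathcal B_\Pi$ decreases by $\eps|z_\Pi|^2$. This proves \eqref{piece}.

Finally, number the pieces in an order compatible with $\prec$, and multiply the weights of the $j$th piece by $\zeta^j$. For small $\zeta>0$, \eqref{piece} gives $\mathcal B<0$ unless all traces vanish, in which case $X=0$ by (H2). Thus the controller is dissipative. The plant is the case without routes.
\end{proof}

To see why loops on the routes are excluded, consider linear waves in still water without friction. Join a controlled vertex to a gauge by two reaches of widths $W_1,W_2$ and travel times $1,2$. When the gauge level is held fixed, the transfer function from the controlled level to the discharge at the gauge is proportional to $W_1/\sinh s+W_2/\sinh2s$. It has zeros with positive real part if $W_2>2W_1$.

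\section{The critical forecast in a navigable river}

Consider $n$ successive pools governed by \eqref{sv}, not necessarily identical. Pool $i$ ends with gate $i$, which pours into pool $i+1$, or out of the network if $i=n$. The inflow $D$ into the first pool is known $\rho$ time units ahead. The level of pool $i$ must be held at a point $\ell_i\in(0,L_i]$, which we make a vertex. The case studied in \cite{BCH} is $\ell_i=L_i$. Put
\[
a_i=\int_0^{\ell_i}\frac{dx}{\sqrt{\g H_i^*}+V_i^*},\qquad b_i=\int_{\ell_i}^{L_i}\frac{dx}{\sqrt{\g H_i^*}-V_i^*},\qquad\rho^*=\max_{1\le i\le n}\sum_{j\le i}(b_j-a_j).
\]

\begin{theorem}\label{th4}
At a steady state satisfying \eqref{steady}, the feedforward problem is solvable if $\rho>\rho^*$ and is not solvable if $\rho<\rho^*$.

Moreover, consider a compact interval of inflows that contains the initial inflow. Suppose that, throughout this interval, the set points give steady states satisfying \eqref{steady} and $\rho>\rho^*$. Then the conclusions of Theorem \ref{th2} hold with this interval as $K$.
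\end{theorem}

\begin{proof}
A route cannot cross another gauge. Hence gauge $j$ is served either from gate $j$, in the time $b_j$, or from the upstream end of its pool, in the time $a_j$. In the first case gate $j$ is not available for gauge $j+1$. So there are $n+1$ linkings, indexed by $i=0,\dots,n$, in which exactly the first $i$ gauges are served from upstream. Only the linking $0$ avoids the disturbance, and the durations satisfy
\[
\Theta_i-\Theta_0=\rho-\sum_{j\le i}(b_j-a_j),\qquad i\ge1 .
\]
If $\rho>\rho^*$, the linking $0$ is the only fastest one, and both parts of Theorem \ref{th3} apply. All gates are used, and the steady state depends smoothly on the inflow. So Theorem \ref{th2} applies on the interval.

If $\rho<\rho^*$, take the least $i$ with $\Theta_i<\Theta_0$. The first $i$ pools do not depend on the others. For them, the linking $i$ is the only fastest one. By Theorem \ref{th3} their problem is not solvable, and so neither is the full problem.
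\end{proof}

Thus the margins $a_j-b_j$ accumulate down the river. Take two pools with slow flow and crossing time $1$, and neglect the difference between the two wave speeds. With the gauges at the relative positions $0.6$ and $0.3$, the disturbance needs the times $0.6$ and $1.3$ to reach them, while the gates need only $0.4$ and $0.7$. Each gate is faster than the disturbance, and yet $\rho^*=0.2$, so a forecast is necessary. If the first gauge is moved to $0.9$, then $\rho^*=-0.4$. No forecast is needed now, although the second pool on its own would need one.

For $n$ identical pools with gauges at their midpoints, $b_1>a_1$ because $H^*$ decreases along each pool. The critical forecast $n(b_1-a_1)$ then grows linearly with the number of pools.

\section{Conclusions}

For a feasible and generic network of quasilinear hyperbolic systems, we have shown that exact causal feedforward control near a steady state is decided by an assignment problem on the travel times. Its dual variables give a time in which the inverse of the plant is an ordinary hyperbolic system. This system is the controller when the criterion holds, and it rules out every causal law when the criterion fails.

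Under Lyapunov conditions, the nonlinear control system is stable for slowly varying disturbances. We have verified these conditions for subcritical horizontal channels when the active gates regulate their upstream side, neither gates nor routes lie on loops, and the flow on loops is not too close to critical.

The results concern classical solutions and an exact model. The stability conditions are sufficient only, and ties between fastest allocations with different $k$ are not decided.

\end{document}
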